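# A Direct Existence Proof for the Generalized Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karamardian showed that the complementarity problem over a closed convex cone in a locally convex space is solvable, provided that the map satisfies a continuity condition and a coercivity condition outside a compact convex set. A short proof of this theorem is given. It consists of two choices of a finite subcover and one application of Brouwer's theorem to an explicit map of a simplex. No set-valued fixed-point theorem, intersection theorem, or existence theorem for variational inequalities is used. Local convexity of the space and closedness of the cone are not needed.

## 1. Introduction

Optimality and equilibrium conditions often ask for a vector $x$ in Euclidean space $E^n$ such that

$$x\geqslant 0,\qquad F(x)\geqslant 0,\qquad x^TF(x)=0, \tag{1}$$

where $F$ is a given map. Habetler and Price (Ref. 1) studied this problem with a convex cone and its polar in place of the orthant. Karamardian (Ref. 2) carried it over to locally convex spaces and proved the existence theorem with which we are concerned.

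His proof has three stages. First, a variational inequality is solved on an arbitrary compact convex set by means of Fan's set-valued fixed-point theorem (Ref. 3). Next, this result is applied to a family of subsets of the cone, the solutions are shown to lie in one compact set, and an intersection argument solves the inequality on the whole cone. Finally, the inequality is converted into complementarity.

The theorem can also be read off from later results on noncompact convex sets, such as those of Allen, Lassonde, Fan, and Tarafdar (Refs. 4–7). These results, however, already contain the existence assertion. They belong to the theory built on the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma and its extension by Fan (Refs. 8–9). The most economical complete route known to us replaces Karamardian's first stage by Browder's partition-of-unity argument (Ref. 10) and keeps the other two.

In this note, the theorem is obtained without solving any intermediate problem. Assuming that there is no solution, we select finitely many points of the cone and use them to write down a continuous map of a simplex into itself with no fixed point.

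The individual devices are classical. Adjoining finitely many points to a compact convex set is taken from Ref. 2, and it recurs in the noncompact theory cited above. Passing from an open cover to a finite-dimensional fixed-point problem is Browder's method, which is the closest antecedent of our proof. Positive parts of gains were used as weights in game theory by Brown and von Neumann and by Nash (Refs. 11–12). What we offer is the shorter argument obtained by combining these devices, and not a new existence principle.

## 2. Statement of the Problem

Throughout, $X$ is a real topological vector space, $Y$ is a real vector space, and $\langle\cdot,\cdot\rangle$ is a real bilinear form on $X\times Y$. We fix a nonempty convex cone $K\subset X$, so that $0\in K$ and $K+K\subset K$. Its polar is

$$K^*=\{y\in Y\mid \langle w,y\rangle\geqslant 0\ \text{ for all } w\in K\}.$$

Given $F:K\to Y$, the *generalized complementarity problem* (GCP) asks for a point $x$ with

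$$x\in K,\qquad F(x)\in K^*,\qquad \langle x,F(x)\rangle=0. \tag{2}$$

For $u,x\in K$, we say that $u$ *improves* $x$ if

$$\langle x-u,F(x)\rangle>0. \tag{3}$$

## 3. The Existence Theorem for the GCP

Write $\Delta_n=\{t\in E^n\mid t\geqslant 0,\ t_1+\cdots+t_n=1\}$ for $n\geqslant1$. The proof quotes only the following result (Ref. 13).

**Lemma 3.1 (Brouwer).** Every continuous map of $\Delta_n$ into itself has a fixed point.

**Theorem 3.1.** Suppose that

(i) for each $u\in K$, the function $x\mapsto\langle x-u,F(x)\rangle$ is continuous on $K$;

(ii) there is a nonempty compact convex set $D\subset K$ such that each point of $K\setminus D$ is improved by some point of $D$.

Then, problem (2) has a solution.

**Proof.** Suppose that it has none. Then, each $x\in K$ is improved by some point of $K$. Indeed, if $\langle w,F(x)\rangle<0$ for some $w\in K$, then $x+w$ improves $x$. Otherwise, $F(x)\in K^*$, so $\langle x,F(x)\rangle$ is nonnegative and cannot vanish; hence, $0$ improves $x$.

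By (i), the points improved by a given $u$ form an open subset of $K$. Since $D$ is compact, there are $u^1,\dots,u^m\in K$ such that each point of $D$ is improved by one of them. Let $C\subset K$ be the convex hull of $D\cup\{u^1,\dots,u^m\}$. As $D$ is convex, $C$ is the image of $D\times\Delta_{m+1}$ under the continuous map $(z,s)\mapsto s_1u^1+\cdots+s_mu^m+s_{m+1}z$, and so it is compact. By (ii) and the choice of the $u^j$, each point of $C$ is improved by a point of $C$. Hence, there are $v^1,\dots,v^n\in C$ such that each point of $C$ is improved by one of them.

For $t\in\Delta_n$, put

$$x(t)=\sum_i t_iv^i,\qquad a_i(t)=\max\{0,\langle x(t)-v^i,F(x(t))\rangle\}. \tag{4}$$

The $a_i$ are continuous, and they have no common zero because $x(t)\in C$. By Brouwer's theorem, the map

$$t\mapsto \frac{(a_1(t),\dots,a_n(t))}{a_1(t)+\cdots+a_n(t)} \tag{5}$$

has a fixed point $\bar t\in\Delta_n$. Let $\bar x=x(\bar t)$. Whenever $\bar t_i>0$, we have $a_i(\bar t)>0$, that is, $v^i$ improves $\bar x$. Since the $\bar t_i$ sum to one,

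$$0<\sum_i\bar t_i\langle\bar x-v^i,F(\bar x)\rangle=\langle\bar x-\bar x,F(\bar x)\rangle=0, \tag{6}$$

which is absurd. ∎

**Remark 3.1.** This contains Theorem 3.1 of Ref. 2 in full. Condition (ii) is the same in both statements. In place of (i), Karamardian assumes that $(u,x)\mapsto\langle u,F(x)\rangle$ is continuous on $K\times K$. Then, $\langle x,F(x)\rangle$ and $\langle u,F(x)\rangle$ are continuous in $x$, and (i) follows by subtraction. His further assumptions, that $X$ is locally convex and Hausdorff and that $K$ is closed, were not used. No novelty is claimed for this extra generality (see Refs. 4–7).

**Remark 3.2.** The savings over the routes described in Section 1 are as follows.

(a) Compared with Ref. 2, there is no set-valued map, no verification of upper semicontinuity, and no infinite-dimensional fixed-point theorem.

(b) In the KKM route, an argument like (4)–(6) yields only the KKM lemma. One must then transfer that lemma to $X$, verify its covering hypothesis, solve the inequality on compact sets, and pass to the cone. Here, (6) ends the proof.

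(c) Compared with the route through Ref. 10, the existence theorem for partitions of unity is replaced by formula (4). The separate theorem for compact sets disappears, as do the family of auxiliary problems and the step locating their solutions in $D$. Only one set $C$ is formed.

Like these routes, our proof uses compactness twice. Its first paragraph is all that it needs of the equivalence between the GCP and a variational inequality.

## 4. Finite-Dimensional Consequences

Now let $X=Y=E^n$, with the usual inner product and norm $|\cdot|$. For completeness, we recover the application to strongly copositive maps in Ref. 2, Theorem 4.3, with Karamardian's choice of $D$.

**Corollary 4.1 (Karamardian).** Let $K$ be closed and $F$ continuous. If there is $k>0$ such that $x^T(F(x)-F(0))\geqslant k|x|^2$ for all $x\in K$, then (2) has a solution.

**Proof.** Condition (i) is clear. The set $D=\{x\in K\mid k|x|\leqslant|F(0)|\}$ is compact and convex and contains $0$. For $x\in K\setminus D$,

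$$x^TF(x)\geqslant |x|\,(k|x|-|F(0)|)>0.$$

Thus, $0$ improves $x$, and Theorem 3.1 applies. ∎

Finally, Theorem 3.1 gives back Brouwer's theorem, by a variant of a familiar argument for variational inequalities (see, for example, Ref. 14, Proposition 4.1). Let $f:\Delta_n\to\Delta_n$ be continuous, and let $p$ be the nearest-point projection of $E^n$ onto $\Delta_n$. Take

$$K=E^n,\qquad D=\Delta_n,\qquad F(x)=x-f(p(x)).$$

Each $x\notin D$ is improved by $z=f(p(x))\in D$, since $(x-z)^TF(x)=|x-z|^2>0$. As $K^*=\{0\}$, a solution of (2) satisfies $x=f(p(x))\in\Delta_n$, and hence $x=f(x)$. Every proof of Karamardian's theorem therefore yields Brouwer's theorem at once, so the one result quoted in Section 3 is no stronger than the problem requires.
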